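\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Von Neumann discord assisted by unlimited white noise is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}

We ask how the complexity of quantum discord depends on the uncorrelated ancillas available to the party performing a von Neumann measurement. With no ancilla, or with pure ancillas, computing discord is known to be NP-complete. We prove that with an unlimited supply of maximally mixed ancillas it is uncomputable. Approximating it to a small constant additive error is equivalent to the halting problem, even for separable states whose unmeasured subsystem is one qubit. A supply of any other ancilla state gives the usual POVM discord, which for such states can be approximated in polynomial time. For the single-copy one-way deficit, a supply of a fixed ancilla state gives an uncomputable quantity if and only if that state is not pure, and the infimum over all ancillas is also uncomputable. As by-products, the distance per copy from many copies of a matrix to the normal matrices is uncomputable, and so is the information that noisy operations can extract from one copy of a three-state ensemble.

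\end{abstract}

\section{Introduction}

Quantum discord \cite{HV01, OZ01} and the one-way deficit \cite{HHH+05, OHHH02} quantify what is lost when one half of a bipartite state is measured in the best possible way; see \cite{MBC+12} for a review. Discord comes in two versions, according to whether one optimizes over von Neumann measurements or over positive-operator valued measures (POVM). By Naimark's theorem, this is a choice between having no ancilla and having a pure one. Thermodynamics suggests a third choice, since pure ancillas cost work while maximally mixed ancillas (white noise) are free \cite{HHO03}. The theory of the deficit has been set up both with and without free white noise, and the two settings were described as likely equivalent in \cite{HHH+05}. That paper also argues that a measure of correlation should not change when a local ancilla is added. The direct way to enforce this is to take an infimum over ancillas.

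Huang \cite{Hua14} proved that both versions of discord are NP-complete to compute, with inverse polynomial error and with both local dimensions growing. His reduction adds empty dimensions to the measured subsystem until the two versions coincide. We ask what happens if the added dimensions are occupied. The answer involves the class RE of recursively enumerable problems, for which the halting problem is complete. Approximating the entangled value of a nonlocal game is RE-complete \cite{JNV+20}, even with a constant number of answers \cite{DFN+24}. This theorem has been used to show that the universal theory of the hyperfinite II$_1$ factor \cite{GH24} and a restricted entanglement-assisted zero-error capacity \cite{BMZ26} are uncomputable. It is also known that channels with maximally mixed environments are tied to the Connes embedding problem \cite{HM15} and may need infinite-dimensional environments \cite{MR20}. These results do not directly apply to discord, which involves a single measurement and a prescribed entropic objective. To our knowledge, its complexity with mixed ancillas has not been studied.

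Here we show that von Neumann discord assisted by unlimited white noise is RE-complete to approximate within a small constant, for separable states whose unmeasured subsystem is a qubit (theorem \ref{main}). The same is true of the one-way deficit assisted by copies of any state that is not pure, or by arbitrary ancillas. Copies of every other ancilla state give computable quantities (proposition \ref{easy}). For an unmeasured qubit and a sufficiently small constant error, the classification is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
unlimited copies of an ancilla that is & discord & one-way deficit\\
\hline
pure & polynomial time & computable\\
neither pure nor maximally mixed & polynomial time & RE-complete\\
maximally mixed & RE-complete & RE-complete\\
\hline
\end{tabular}
\end{center}
All these quantities refer to one copy of the bipartite state. The proof converts a nonlocal game into a separable state for which $k$-dimensional white noise plays the role of a $k$-dimensional maximally entangled state. The main step encodes the game in the distance from a single matrix to the normal matrices (lemma \ref{gadget} and theorem \ref{normal}). After the classification we give applications to noisy operations and accessible information, and we end with open problems.

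\section{RE-completeness of computing the stable distance to normal matrices}

We write $\tau$ for the normalized trace in any dimension, $\|Y\|_p=(\tau|Y|^p)^{1/p}$ for the \emph{normalized} Schatten norms ($p=1,2$), and $\|Y\|$ for the operator norm. Identity tensor factors are often omitted. Inputs to algorithms have rational real and imaginary parts. A promise problem with cases (Y) and (N) is RE-complete if some algorithm halts on all (Y) instances and on no (N) instance, and the halting problem has a computable reduction to it.

For an $n\times n$ matrix $X$, let
\begin{equation}
\nu_k(X)=\min_{N\ \mathrm{normal}}\|X\otimes I_k-N\|_2^2,\qquad\nu_\infty(X)=\inf_k\nu_k(X).
\end{equation}
We call $\nu_\infty$ the (squared) stable distance to normal matrices. For a given orthonormal eigenbasis $\{|e_i\rangle\}$ of $N$, the best eigenvalues are $\langle e_i|X|e_i\rangle$. Hence every minimizer satisfies $\|N\|\le\|X\|$, and \cite{Gab79, Ruh87}
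\begin{equation}
\nu_k(X)=\|X\|_2^2-\max_{\{|e_i\rangle\}}\frac1{nk}\sum_{i=1}^{nk}|\langle e_i|X\otimes I_k|e_i\rangle|^2.
\label{diag}
\end{equation}

A game $G$ with $q$ answers consists of a finite set $\Omega$ of equally likely seeds, questions $x(s),y(s)$ for each $s\in\Omega$, and a table $V(s,a,b)\in\{0,1\}$ with $1\le a,b\le q$. Define
\begin{equation}
v_k(G)=\max\frac1{|\Omega|}\sum_{s,a,b}V(s,a,b)\,\tau\big(P_a^{x(s)}Q_b^{y(s)}\big),\qquad v_\infty(G)=\sup_kv_k(G).
\label{value}
\end{equation}
The maximum is over strategies, which assign to each question a projective measurement $\{P_a^x\}$ or $\{Q_b^y\}$ on $\mathbb C^k$ (projectors of any rank, including zero, are allowed). Thus $v_1$ is the classical value, and $v_k$ is the value with projective measurements on a maximally entangled state of Schmidt rank $k$. We need two known results.

\begin{lemma}
(a) There are an integer $q$ and a computable map from Turing machines to games $G$ with $q$ answers such that $v_\infty(G)=1$ if the machine halts and $v_\infty(G)\le1/2$ otherwise \cite{DFN+24, JNV+20}.

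(b) For each odd $M$ there are unitaries $\Theta_1,\ldots,\Theta_8$ on $\mathbb C^M$, with efficiently computable entries, such that $\|\frac18\sum_l\Theta_lY\Theta_l^\dag\|_2\le\frac{5\sqrt2}8\|Y\|_2$ for all traceless $Y$ \cite{GE08}.
\label{pre}
\end{lemma}

\begin{remark}
Part (a) is theorem 6.10 of \cite{DFN+24}; see also theorem 2.2 and section 6 of \cite{CM24}. The perfect strategies in the halting case are synchronous, and so have the form (\ref{value}). In the other case the bound holds for all entangled strategies.
\end{remark}

The reduction must lose only constant factors, however many questions the game has. We first show that ten commutators suffice to test the structure of a strategy. Using a spectral gap for such a purpose is a familiar idea; see, e.g., \cite{AHL+14, AT26}. Let $M$ be the least odd integer with $M\ge\max\{3,|\Omega|\}$. Let $\mathcal A_x$ be the algebra of operators on $\mathbb C^\Omega\otimes\mathbb C^M\otimes\mathbb C^k$ of the form $\sum_s|s\rangle\langle s|\otimes I\otimes Y_s$, where $Y_s$ depends only on $x(s)$.

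\begin{lemma}
There are explicit unitaries $C_1^x,\ldots,C_{10}^x$ on $\mathbb C^\Omega\otimes\mathbb C^M$ that commute with $\mathcal A_x$ and satisfy
\begin{equation}
\min_{Y'\in\mathcal A_x}\|Y-Y'\|_2=O\big(\max_l\|[Y,C_l^x]\|_2\big)
\end{equation}
for all $k$ and $Y$, with an absolute constant.
\label{comm}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the cyclic shift on $\mathbb C^M$, and let $\phi$ be a permutation of $\Omega$ whose cycles are the level sets of $x$. Take
\begin{equation}
C_l^x=I\otimes\Theta_l\quad(l\le8),\qquad C_9^x=\sum_s|s\rangle\langle s|\otimes\Sigma^s,\qquad C_{10}^x=\sum_{j=0}^{M-1}\phi^j\otimes|j\rangle\langle j|,
\end{equation}
where the seeds are numbered $1,\ldots,|\Omega|$. These commute with $\mathcal A_x$. Put $\delta=\max_l\|[Y,C_l^x]\|_2$.

Let $Y^{(1)}$ be the orthogonal projection of $Y$ onto the operators acting trivially on $\mathbb C^M$. Averaging over conjugation by $C_1^x,\ldots,C_8^x$ moves $Y$ by at most $\delta$, fixes $Y^{(1)}$, and contracts $Y-Y^{(1)}$ by the factor $5\sqrt2/8<1$. Hence $\|Y-Y^{(1)}\|_2=O(\delta)$.

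Let $Y^{(2)}=\sum_s|s\rangle\langle s|\otimes I\otimes Y_s$ be the part of $Y^{(1)}$ diagonal in $s$. Since $\|\Sigma^s-\Sigma^{s'}\|_2^2=2$ for $s\ne s'$, we have $\sqrt2\|Y^{(1)}-Y^{(2)}\|_2=\|[Y^{(1)},C_9^x]\|_2=O(\delta)$. Therefore
\begin{equation}
\frac1{|\Omega|M}\sum_{s,j}\|Y_s-Y_{\phi^j(s)}\|_2^2=\|[Y^{(2)},C_{10}^x]\|_2^2=O(\delta^2).
\end{equation}
If the level set of $s$ has $f$ elements, then $\phi^j(s)$ visits each of them at least $\lfloor M/f\rfloor\ge M/(2f)$ times. So the left-hand side is at least half the mean of $\|Y_s-Y_{s'}\|_2^2$, with $s$ uniform and $s'$ uniform in its level set. That half-mean is the squared distance from $Y^{(2)}$ to $\mathcal A_x$.
\end{proof}

A \emph{bilinear program} with $r$ unknowns is a list of $d\times d$ matrices $A_{ab},B_{ab}$ ($1\le a<b\le r$) and $K_a$ ($1\le a\le r$), all of operator norm at most $1$. Its objective is
\begin{equation}
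g(U_1,\ldots,U_r)=\sum_{a<b}\re\tau(U_aA_{ab}U_bB_{ab})+\sum_a\re\tau(U_aK_a),
\label{program}
\end{equation}
and $g_k$ denotes the minimum of $g$ over unitaries on $\mathbb C^d\otimes\mathbb C^k$.

\begin{lemma}[From games to bilinear programs]
Fix $q$ and $\gamma>0$. There are an integer $r$, a rational $\kappa>0$, and a polynomial-time algorithm that maps each game $G$ with $q$ answers to a rational bilinear program with $r$ unknowns and a rational $c$ such that $|g_k-c+\kappa v_k(G)|\le\kappa\gamma$ for all $k$.
\label{bilinear}
\end{lemma}

\begin{proof}
Take unknown unitaries $R_a,R_b'$ ($1\le a,b\le q$) on $\mathbb C^\Omega\otimes\mathbb C^M\otimes\mathbb C^k$. Put $P_a=(I-R_a)/2$, $Q_b=(I-R_b')/2$ and $V_{ab}=\sum_sV(s,a,b)|s\rangle\langle s|$. For $\lambda\ge1$ define
\begin{align}
h_x(P)&=\Big\|\sum_aP_a-I\Big\|_2^2+\sum_a\|P_a-P_a^\dag\|_2^2+\sum_{a,l}\|[P_a,C_l^x]\|_2^2,\\
f&=-\sum_{a,b}\re\tau(P_aV_{ab}Q_b)+\lambda h_x(P)+\lambda h_y(Q).
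\end{align}
A strategy is the same thing as a pair of projective measurements, one in $\mathcal A_x$ and one in $\mathcal A_y$. The penalties vanish on such a pair, so $\min f\le-v_k(G)$.

Conversely, at a minimizer $h_x(P)+h_y(Q)\le q^2/\lambda$. We round to a strategy in a standard way (cf.\ \cite{KPS18}). Write $\approx$ for equality up to $O(\lambda^{-1/2})$ in $\|\cdot\|_2$, with constants depending only on $q$. Unitarity of $R_a$ gives $P_a^\dag P_a=(P_a+P_a^\dag)/2\approx P_a$. Let $H_a$ be the orthogonal projection of $P_a^\dag P_a$ onto $\mathcal A_x$. This projection is a positive unital map, so $0\le H_a\le I$. By lemma \ref{comm}, $H_a\approx P_a$, and thus $H_a^2\approx P_a^\dag P_a\approx H_a$. The spectral projector $E_a\in\mathcal A_x$ of $H_a$ for $(1/2,1]$ obeys $\|E_a-H_a\|_2\le2\|H_a-H_a^2\|_2$. Hence $E_a\approx P_a$ and $F=\sum_aE_a\approx I$, which gives
\begin{equation}
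\sum_{a\ne b}\|E_aE_b\|_2^2=\tau(F^2-F)=O(\lambda^{-1/2}).
\end{equation}
Now let $\approx$ allow errors $O(\lambda^{-1/4})$. Round each eigenvalue of $H=\sum_aaE_a$ to a nearest element of $\{1,\ldots,q\}$, and let $\{\tilde P_a\}\subset\mathcal A_x$ be the resulting projective measurement. From $(H-aI)E_a\approx0$ we get $(I-\tilde P_a)E_a\approx0$, and so $\tilde P_bE_a\approx0$ for $b\ne a$. It follows that
\begin{equation}
\tilde P_a\approx\tilde P_aF\approx\tilde P_aE_a\approx E_a\approx P_a.
\end{equation}
The same argument applies to $Q_b$. Thus $\min f\ge-v_k(G)-O(\lambda^{-1/4})$. Fix an integer $\lambda$ that makes this error at most $\gamma/3$.

It remains to put $f$ in the form (\ref{program}). Expanding gives $f=\sum_j\re\tau(W_{2j-1}A_jW_{2j}B_j)$, where each $W_i$ is $I$, an unknown $R$, or its adjoint $R^\dag$. The number of terms and the norms of $A_j,B_j$ are bounded in terms of $q,\lambda$. For each unknown $R$, add a unitary unknown $\hat R$ with the penalty $\mu\|\hat R-R^\dag\|_2^2$. Replace each $W_i$ by a fresh unitary unknown $W_i'$, with the penalty
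\begin{equation}
\mu\|W_i'-I\|_2^2,\qquad\mu\|W_i'-\hat R^\dag\|_2^2,\qquad\text{or}\qquad\mu\|W_i'-R^\dag\|_2^2
\end{equation}
in the three respective cases. The minimum does not increase. At a new minimizer the added penalties total $O(1)$, so $\|W_i'-W_i\|_2=O(\mu^{-1/2})$ and the minimum decreases by at most $O(\mu^{-1/2})$. Fix an integer $\mu$ that makes this at most $\gamma/3$.

For unitaries, $\|U-W^\dag\|_2^2=2-2\re\tau(UW)$. Moreover, no pair of unknowns occurs in two terms. After removing an additive constant and multiplying by a small rational $\kappa$, the objective therefore has the form (\ref{program}) with coefficients of norm at most $1/2$. Rounding the coefficients to a sufficiently small constant error in operator norm changes every $g_k$ by at most $\kappa\gamma/3$.
\end{proof}

The next lemma is the main construction. It starts from the fact that the normal matrices nearest to $\left(\begin{smallmatrix}0&0\\2I&0\end{smallmatrix}\right)$ are the matrices $\left(\begin{smallmatrix}0&U\\I&0\end{smallmatrix}\right)$ with $U$ an arbitrary unitary. We place $r$ such blocks far apart on the real axis, one for each unknown, and couple them weakly.

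\begin{lemma}[From bilinear programs to normal matrices]
From a rational bilinear program with $r$ unknowns and a rational $0<t\le1$, one can compute in polynomial time a rational matrix $X$ and a rational $c$ such that $\|X\|=O(1/t)$ and
\begin{equation}
\nu_k(X)=c+t^4g_k/r+O(t^5)\qquad\text{for all }k.
\end{equation}
The implied constants depend only on $r$.
\label{gadget}
\end{lemma}

\begin{proof}
View operators on $\mathbb C^r\otimes\mathbb C^d\otimes\mathbb C^k$ as $r\times r$ block matrices. Write $Y=Y_{\rm d}+Y_{\rm o}$ for the splitting into diagonal and off-diagonal blocks. Let $Z=\bigoplus_{a=1}^raI$, and define $(\Gamma Y)_{ab}=Y_{ab}/(a-b)$ for $a\ne b$ and $(\Gamma Y)_{aa}=0$. Then
\begin{equation}
[Z,\Gamma Y]=\Gamma[Z,Y]=Y_{\rm o},\qquad(\Gamma Y)^\dag=-\Gamma(Y^\dag).
\end{equation}
The map $\Gamma$ commutes with left and right multiplication by block-diagonal matrices, and has norm $O(1)$ in each of our three norms.

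For $a<b$ put $L_{ab}=(b-a)A_{ab}$ and $L_{ba}=(b-a)B_{ab}$, and put $L_{aa}=0$. Let $K=-\bigoplus_aK_a^\dag$, $J=\frac12\Gamma(L+L^\dag)$ and $R_0=I+tL$. Our matrix is
\begin{equation}
X=\begin{pmatrix}Z/t-t^2J&t^4K\\2R_0&Z/t+t^2J\end{pmatrix}.
\end{equation}
For a block-diagonal unitary $U=\bigoplus_aU_a$, define
\begin{equation}
\alpha=\tfrac12\Gamma(UL+L^\dag U^\dag),\quad\beta=\tfrac12\Gamma(LU+U^\dag L^\dag),\quad\Phi(U)=\|\alpha\|_2^2+\|\beta\|_2^2-2\re\tau(K^\dag U).
\end{equation}
The matrices $J,\alpha,\beta$ are anti-Hermitian and have zero diagonal blocks. For $a<b$,
\begin{equation}
\alpha_{ab}=-\tfrac12(U_aA_{ab}+B_{ab}^\dag U_b^\dag),\qquad\beta_{ab}=-\tfrac12(A_{ab}U_b+U_a^\dag B_{ab}^\dag).
\end{equation}
Summing the squared norms gives
\begin{equation}
\Phi(U)=c_1+\frac2rg(U_1,\ldots,U_r),\qquad c_1=\frac1r\sum_{a<b}\big(\|A_{ab}\|_2^2+\|B_{ab}\|_2^2\big).
\label{Phi}
\end{equation}

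Write a normal matrix of the size of $X\otimes I_k$ as
\begin{equation}
N=\begin{pmatrix}Z/t+P&T\\R&Z/t+Q\end{pmatrix}.
\end{equation}
The blocks of $NN^\dag=N^\dag N$ read
\begin{align}
[Z,P-P^\dag]/t&=TT^\dag-R^\dag R+[P,P^\dag],\label{n11}\\
[Z,Q-Q^\dag]/t&=RR^\dag-T^\dag T+[Q,Q^\dag],\label{n22}\\
[Z,T-R^\dag]/t&=PR^\dag+TQ^\dag-P^\dag T-R^\dag Q.\label{n12}
\end{align}
The trace of (\ref{n11}) gives $\|T\|_2=\|R\|_2$. Together with $\|R\|_2^2+\|R-2R_0\|_2^2=2\|R-R_0\|_2^2+2\|R_0\|_2^2$, this yields $2\|X-N\|_2^2=c_0+\mathcal E(N)$, where $c_0=2\|R_0\|_2^2+t^8\|K\|_2^2$ and
\begin{equation}
\mathcal E(N)=\|P+t^2J\|_2^2+\|Q-t^2J\|_2^2+2\|R-R_0\|_2^2-2t^4\re\tau(K^\dag T).
\label{E}
\end{equation}
By (\ref{Phi}), the lemma follows with $c=(c_0+t^4c_1)/2$ once we prove
\begin{equation}
\min_N\mathcal E(N)=t^4\min_U\Phi(U)+O(t^5).
\end{equation}

(i) \emph{Upper bound.} Given $U$, set
\begin{equation}
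\hat Z=\begin{pmatrix}Z&0\\0&Z\end{pmatrix},\qquad\hat U=\begin{pmatrix}0&U\\I&0\end{pmatrix},\qquad\hat L=\begin{pmatrix}0&L^\dag\\L&0\end{pmatrix},
\end{equation}
and let $\Gamma$ act on each of the four corners. The matrix $N_0=\hat Z/t+\hat U$ is normal, as $\hat U$ is a unitary commuting with $\hat Z$. Put
\begin{equation}
Y=[\hat U,\Gamma\hat L]=\Gamma(UL-L^\dag)\oplus\Gamma(L^\dag-LU),\qquad W=t^2\Gamma\hat L-\tfrac12t^3\Gamma(Y+Y^\dag).
\end{equation}
Since $W$ is anti-Hermitian, $N=e^{-W}N_0e^W$ is normal. As $\|N_0\|\|W\|^2=O(t^3)$, we have in operator norm
\begin{equation}
N=N_0+[N_0,W]+O(t^3)=N_0+t\hat L+\tfrac12t^2(Y-Y^\dag)+O(t^3).
\end{equation}
Here $\frac12(Y-Y^\dag)=(\alpha-J)\oplus(J-\beta)$. Up to $O(t^3)$, therefore, $P+t^2J=t^2\alpha$, $Q-t^2J=-t^2\beta$, $R=R_0$ and $T=U+tL^\dag$. Substitution in (\ref{E}) gives $\mathcal E(N)=t^4\Phi(U)+O(t^5)$.

(ii) \emph{Lower bound.} Let $N$ be a minimizer, and write $O_p(\cdot)$ for an error measured in $\|\cdot\|_p$. Let $e^2$ be the sum of the first three terms of (\ref{E}). By (i) and $\|T\|_2=\|R\|_2\le\|R_0\|_2+e$, we have $e^2\le O(t^4)(1+e)$, so $e=O(t^2)$. Hence $P$, $Q$ and $R-R_0$ are $O_2(t^2)$.

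Also $\|T\|,\|R\|\le\|N\|\le\|X\|=O(1/t)$, so the right-hand side of (\ref{n12}) is $O_2(t)$. Applying $t\Gamma$ gives $(T-R^\dag)_{\rm o}=O_2(t^2)$, that is,
\begin{equation}
T=T_{\rm d}+tL^\dag+O_2(t^2),\qquad\|T_{\rm d}\|_2=O(1).
\end{equation}
Insert this into (\ref{n11}) and (\ref{n22}), using $\|YY'\|_1\le\|Y\|_2\|Y'\|_2$:
\begin{align}
[Z,P-P^\dag]/t&=T_{\rm d}T_{\rm d}^\dag-I+t(T_{\rm d}L+L^\dag T_{\rm d}^\dag-L-L^\dag)+O_1(t^2),\label{m11}\\
[Z,Q-Q^\dag]/t&=I-T_{\rm d}^\dag T_{\rm d}+t(L+L^\dag-LT_{\rm d}-T_{\rm d}^\dag L^\dag)+O_1(t^2).\label{m22}
\end{align}
The diagonal blocks of (\ref{m11}) give $T_{\rm d}T_{\rm d}^\dag-I=O_1(t^2)$. Take a polar decomposition $T_{\rm d}=(T_{\rm d}T_{\rm d}^\dag)^{1/2}U$ with $U$ a block-diagonal unitary. Since $|\sqrt u-1|\le|u-1|$ for $u\ge0$, we get $T_{\rm d}=U+O_1(t^2)$. Applying $\frac t2\Gamma$ to (\ref{m11}) and (\ref{m22}) now gives
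\begin{equation}
\tfrac12(P-P^\dag)_{\rm o}+t^2J=t^2\alpha+O_1(t^3),\qquad\tfrac12(Q-Q^\dag)_{\rm o}-t^2J=-t^2\beta+O_1(t^3).
\end{equation}
The matrix $\alpha$ is anti-Hermitian, has zero diagonal blocks, and has operator norm $O(1)$. Consequently $\re\tau(\alpha^\dag(P+t^2J))=t^2\|\alpha\|_2^2+O(t^3)$, and
\begin{equation}
\|P+t^2J\|_2^2\ge2t^2\re\tau\big(\alpha^\dag(P+t^2J)\big)-t^4\|\alpha\|_2^2\ge t^4\|\alpha\|_2^2-O(t^5).
\end{equation}
In the same way $\|Q-t^2J\|_2^2\ge t^4\|\beta\|_2^2-O(t^5)$. Finally, $\tau(K^\dag T)=\tau(K^\dag T_{\rm d})=\tau(K^\dag U)+O(t^2)$. Dropping the third term of (\ref{E}), we obtain $\mathcal E(N)\ge t^4\Phi(U)-O(t^5)$.
\end{proof}

\begin{theorem}[RE-completeness of computing the stable distance to normal matrices]
There is a constant $\epsilon_0>0$ for which it is RE-complete to distinguish (Y) $\nu_\infty(X)\le a$ from (N) $\nu_\infty(X)\ge a+\epsilon_0$. The input is a matrix $X$ with $\|X\|\le1$ and a number $a$.
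\label{normal}
\end{theorem}

\begin{proof}
For membership, compute $\nu_1,\nu_2,\ldots$ to error $\epsilon_0/4$ by exhaustive search in (\ref{diag}), and halt when an estimate is below $a+\epsilon_0/2$.

For hardness, fix $q,\gamma$ and apply lemma \ref{bilinear} with $\gamma/2$. Then apply lemma \ref{gadget} with a small enough constant $t$, and rescale $X$ by a constant so that $\|X\|\le1$. We obtain a rational $\kappa>0$, depending only on $q,\gamma$, and a polynomial-time map $G\mapsto(X,c)$ with
\begin{equation}
|\nu_k(X)-c+\kappa v_k(G)|\le\kappa\gamma\qquad\text{for all }k.
\label{track}
\end{equation}
Take $\gamma=1/8$ and the games of lemma \ref{pre}(a). (Y) If the machine halts, then $\nu_\infty(X)\le c-7\kappa/8$. (N) Otherwise $\nu_\infty(X)\ge c-5\kappa/8$. Set $a=c-7\kappa/8$ and $\epsilon_0=\kappa/4$.
\end{proof}

\section{RE-completeness of computing ancilla-assisted discord and deficit}

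Let $\rho$ be a state on $AB$ of dimension $m\times n$, and let $S$ be the von Neumann entropy with natural logarithms. A measurement on $B$ gives outcome $i$ with probability $p_i$ and leaves $A$ in a state $\rho_A^i$. Discord \cite{HV01, OZ01} and the one-way deficit \cite{HHH+05} are
\begin{align}
D_{N,P}(\rho)&=S(\rho_B)-S(\rho)+\inf\sum_ip_iS(\rho_A^i),\label{discord}\\
\Delta(\rho)&=-S(\rho)+\inf\sum_ip_i\big(S(\rho_A^i)-\log p_i\big).\label{deficit}
\end{align}
The infimum is over von Neumann measurements (orthonormal bases) for $D_N$ and $\Delta$, and over POVMs for $D_P$. The deficit is also the relative entropy distance to the quantum-classical states \cite{HHH+05}.

An ancilla is a state $\sigma$ of a system $B'$ of finite dimension at least $2$. In $\rho\otimes\sigma$, the measured subsystem is $BB'$. Define
\begin{equation}
D^\sigma(\rho)=\inf_jD_N(\rho\otimes\sigma^{\otimes j}),\qquad\Delta^\sigma(\rho)=\inf_j\Delta(\rho\otimes\sigma^{\otimes j}),\qquad\Delta^*(\rho)=\inf_\sigma\Delta(\rho\otimes\sigma).
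\end{equation}
Adding an ancilla never increases $D_N$ or $\Delta$, as it can be measured separately in its eigenbasis. It follows that $\Delta^*$ is the largest function below $\Delta$ that is unchanged by adding ancillas. White noise is the state $w_k=I_k/k$.

\begin{lemma}
If $\sigma$ is not pure, then $D^\sigma(\rho)\le D_N(\rho\otimes w_k)$ and $\Delta^\sigma(\rho)\le\Delta(\rho\otimes w_k)$ for all $k$.
\label{supply}
\end{lemma}

\begin{proof}
Split each eigenspace of $\sigma^{\otimes j}$ into blocks of dimension $k$ and fewer than $k$ blocks of dimension $1$. There are at most $(j+1)^{\dim B'}$ eigenspaces, so the leftover blocks have total weight $\xi_j\le k(j+1)^{\dim B'}\|\sigma\|^j$, which tends to $0$. On $B$ together with each block, use an optimal basis. For the union of these bases, the expressions (\ref{discord}) and (\ref{deficit}) are the weighted averages of their values on the blocks; in (\ref{deficit}), the entropy of the weights cancels. Thus
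\begin{equation}
F(\rho\otimes\sigma^{\otimes j})\le(1-\xi_j)F(\rho\otimes w_k)+\xi_jF(\rho)
\end{equation}
for $F=D_N$ and for $F=\Delta$.
\end{proof}

\begin{lemma}[Discord and deficit near the maximally mixed state]
Let $0<\eta\le1/8$. Let $X$ be an $n\times n$ matrix with $\|X\|\le1$. Let $E$ be a traceless $m\times m$ matrix with $\|E\|\le2$, $|\tau(E^2)|\le\eta$ and $|\tau(E^\dag E)-1|\le\eta$. Put
\begin{equation}
\rho=\frac1{mn}\big(I+\eta E\otimes X+\eta E^\dag\otimes X^\dag\big).
\label{state}
\end{equation}
Then, with absolute implied constants,

(a) $D_N(\rho\otimes w_k)=\Delta(\rho\otimes w_k)=\eta^2\nu_k(X)+O(\eta^3)$ for all $k\ge1$;

(b) $\Delta(\rho\otimes\sigma)\ge\eta^2\nu_\infty(X)-O(\eta^{8/3})$ for all ancillas $\sigma$.
\label{expand}
\end{lemma}

\begin{proof}
As $\rho_B=w_n$, the state of $BB'$ is $\omega=w_n\otimes\sigma$, which commutes with $X$. Fix an orthonormal basis $\{|e_i\rangle\}$ of $BB'$, and define
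\begin{equation}
p_i=\langle e_i|\omega|e_i\rangle,\quad z_i=\langle e_i|X\omega|e_i\rangle/p_i,\quad\pi=\sum_ip_i|e_i\rangle\langle e_i|,\quad N=\sum_iz_i|e_i\rangle\langle e_i|,
\end{equation}
with $z_i=0$ if $p_i=0$. Then $|z_i|\le1$ and $\rho_A^i=(I+\eta z_iE+\eta\bar z_iE^\dag)/m$. For a traceless Hermitian $d\times d$ matrix $Y$ with $\|Y\|\le1/2$, Taylor's formula gives $S((I+Y)/d)=\log d-\tau(Y^2)/2+O(\|Y\|^3)$. Hence
\begin{equation}
S(\rho)=\log(mn)-\eta^2\|X\|_2^2+O(\eta^3),\qquad S(\rho_A^i)=\log m-\eta^2|z_i|^2+O(\eta^3).
\end{equation}
For the state $\rho\otimes\sigma$ and this basis, the expressions (\ref{discord}) and (\ref{deficit}) are therefore $\eta^2\theta+O(\eta^3)$ and $C+\eta^2\theta+O(\eta^3)$, with the same error term, where
\begin{equation}
\theta=\|X\|_2^2-\sum_ip_i|z_i|^2=\tr\big((X-N)^\dag(X-N)\omega\big),\qquad C=S(\pi)-S(\omega)=S(\omega\|\pi).
\end{equation}
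If $\sigma=w_k$, then $C=0$ and $p_i=1/(nk)$. So (a) follows from (\ref{diag}).

For (b), we show that a small $C$ forces the basis nearly to respect the spectral subspaces of $\omega$. We use the level-set method of Connes \cite{Con76}, applied to nonlocal games in \cite{Vid22}. Let $\|\cdot\|_F$ be the unnormalized Frobenius norm. For $u>0$, let $P_u,Q_u$ be the spectral projectors of $\omega,\pi$ for $(u,\infty)$, and put $\delta_u=\|P_u-Q_u\|_F$. Diagonalize $\omega=\sum_j\omega_j|f_j\rangle\langle f_j|$. By the Cauchy--Schwarz inequality,
\begin{equation}
\int_0^\infty\delta_u^2\,du=\sum_{i,j}|\omega_j-p_i|\,|\langle e_i|f_j\rangle|^2\le\|\sqrt\omega-\sqrt\pi\|_F\|\sqrt\omega+\sqrt\pi\|_F\le2\sqrt C.
\label{Connes}
\end{equation}
The last step uses $S(\omega\|\pi)\ge-2\log\tr(\sqrt\omega\sqrt\pi)\ge\|\sqrt\omega-\sqrt\pi\|_F^2$.

The ranks of $P_u$ and $Q_u$ differ by at most $\delta_u^2$. By adding or removing vectors $|e_i\rangle$, we turn $Q_u$ into a projector $Q_u'$ that commutes with $N$, has the rank of $P_u$, and satisfies $\|P_u-Q_u'\|_F\le2\delta_u$. Rotation through the principal angles $\varphi_l\in[0,\pi/2]$ gives a unitary $W$ with $WQ_u'W^\dag=P_u$ and
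\begin{equation}
\|W-I\|_F^2=4\sum_l(1-\cos\varphi_l)\le4\sum_l\sin^2\varphi_l=2\|P_u-Q_u'\|_F^2.
\end{equation}
So $N_u=WNW^\dag$ is normal, commutes with $P_u$, and satisfies $\|N_u-N\|_F\le4\sqrt2\,\delta_u$. On the range of $P_u$, the operator $X$ acts as $X\otimes I_k$ for some $k$. Therefore
\begin{equation}
\sqrt{\nu_\infty(X)\tr P_u}\le\|(X-N_u)P_u\|_F\le\|(X-N)P_u\|_F+4\sqrt2\,\delta_u.
\end{equation}
Take $L^2(du)$ norms of the two ends, using $\int_0^\infty P_u\,du=\omega$ and (\ref{Connes}). This gives $\sqrt{\nu_\infty(X)}\le\sqrt\theta+8C^{1/4}$. Since $\theta,\nu_\infty(X)\le1$, we get $\theta\ge\nu_\infty(X)-16C^{1/4}$. Finally, $C-16\eta^2C^{1/4}\ge-O(\eta^{8/3})$ for all $C\ge0$, which proves (b).
\end{proof}

\begin{theorem}[RE-completeness of computing ancilla-assisted discord and deficit]
There is an absolute constant $\epsilon>0$ with the following property. Let $F$ be $D^\sigma$ with $\sigma$ maximally mixed, or $\Delta^\sigma$ with $\sigma$ a rational state that is not pure, or $\Delta^*$. Then it is RE-complete to distinguish (Y) $F(\rho)\le b$ from (N) $F(\rho)\ge b+\epsilon$. The input is a separable state $\rho$ of dimension $2\times n$ and a number $b$. The conclusion also holds for states of dimension $3\times n$ that are classical on $A$. The hardness does not require $\sigma$ to be rational.
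\label{main}
\end{theorem}

\begin{proof}
Each $F$ is the infimum of a sequence of minima over ancillas of fixed size, and each of these can be approximated by exhaustive search. Membership follows as in theorem \ref{normal}.

For hardness, take an instance $(X,a)$ of theorem \ref{normal} and form the state (\ref{state}) with $m=2$ and $E=(1+i)|1\rangle\langle0|$. Write $E=E_1+iE_2$ and $X=X_1+iX_2$ with Hermitian parts. Then $\rho$ is the average of the states $(I+4\eta E_1\otimes X_1)/(2n)$ and $(I-4\eta E_2\otimes X_2)/(2n)$. Each is diagonal in a product basis, so $\rho$ is separable. For every $F$ in the statement,
\begin{equation}
F(\rho)=\eta^2\big(\nu_\infty(X)+O(\eta^{2/3})\big),
\end{equation}
with an absolute constant. Indeed, the upper bound follows from lemmas \ref{supply} and \ref{expand}(a). The lower bound follows from lemma \ref{expand}(a) for discord and from lemma \ref{expand}(b) for the deficit. Fix a rational $\eta$ so that the error in the parentheses is at most $\epsilon_0/3$. Set $b=\eta^2(a+\epsilon_0/3)$ and $\epsilon=\eta^2\epsilon_0/3$. This maps (Y) to (Y) and (N) to (N).

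For $m=3$, take for $E$ a sufficiently close rational, traceless, diagonal approximation of $\mathrm{diag}(1,\zeta,\zeta^2)$, where $\zeta$ is a primitive cube root of unity. Then $\rho$ is classical on $A$, and the same argument applies.
\end{proof}

\begin{remark}
The reduction works at each size of the ancilla. By (\ref{track}) and lemma \ref{expand}(a), for every $q$ and $\gamma>0$ there are $\kappa>0$ and a polynomial-time map from games with $q$ answers to separable $2\times n$ states $\rho$ and numbers $c$ such that
\begin{equation}
D_N(\rho\otimes w_k)=\Delta(\rho\otimes w_k),\qquad|D_N(\rho\otimes w_k)-c+\kappa v_k(G)|\le\kappa\gamma\qquad\text{for all }k.
\label{dictionary}
\end{equation}
At $k=1$, the PCP theorem \cite{ALM+98} shows that unassisted $D_N$ and $\Delta$ are NP-hard to approximate within some constant on these states.
\end{remark}

\section{Computational complexity for the remaining ancillas}

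\begin{proposition}[Computability for the remaining ancillas]
Let $\rho$ have dimension $m\times n$.

(a) If $\sigma$ is pure, then $\Delta^\sigma(\rho)=\Delta(\rho\otimes|0\rangle\langle0|)$ with $|0\rangle\in\mathbb C^n$. In particular, $\Delta^\sigma$ is computable.

(b) If $\sigma$ is not maximally mixed, then $D^\sigma(\rho)=D_P(\rho)$.

(c) For $0<\varepsilon\le1/2$, $D_P(\rho)$ can be computed to error $\varepsilon$ in time polynomial in the input length and $(m/\varepsilon)^{m^2}$.
\label{easy}
\end{proposition}

\begin{proof}
(a) With a pure ancilla, a basis of $BB'$ induces a rank-one POVM $\{u_i|\psi_i\rangle\langle\psi_i|\}$ on $B$. For fixed unit vectors $|\psi_i\rangle$, the sum in (\ref{deficit}) is concave in the weights $u_i$. The admissible weights form a polytope cut out by $n^2$ real equations, so the minimum is attained with at most $n^2$ nonzero weights. By Naimark's theorem, any pure ancilla of dimension at least $n$ realizes such a POVM.

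(b) Every measurement on $BB'$ induces a POVM on $B$, so $D^\sigma\ge D_P$. By concavity of entropy, refining a POVM does not increase the sum in (\ref{discord}). The polytope argument and compactness thus give an optimal POVM with at most $n^2$ rank-one elements, a known fact also used in \cite{Hua14}. Realize it by a basis $\{|e_i\rangle\}$ of $\mathbb C^n\otimes\mathbb C^n$, with the second factor in the state $|0\rangle$.

Let $\ell=\dim B'$. Since $S(\sigma)<\log\ell$, the state $\sigma^{\otimes j}$ has weight $1-o(1)$ on a set of $o(\ell^j)$ typical eigenvectors. For large $j$, form disjoint blocks, each consisting of one typical eigenvector (playing the role of $|0\rangle$) and $n-1$ atypical ones, so that all typical eigenvectors are used. Measure in the basis $\{|e_i\rangle\}$ on each block, and in any basis on the rest. Merge the outcomes with the same label $i$, assigning the remaining outcomes the label $1$. The resulting POVM on $B$ converges to the optimal one. Merging does not decrease the sum in (\ref{discord}), so $D^\sigma\le D_P$.

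(c) We discretize the states of $A$, in the spirit of the net algorithms of \cite{BH15}. Let $\mathcal N$ consist of the states $\chi\ge\varepsilon w_m/2$ whose entries lie on a sufficiently fine rational grid of spacing $\Theta(\varepsilon/m^3)$. Then $|\mathcal N|=(m/\varepsilon)^{O(m^2)}$. For any state $\xi$, rounding $(1-\varepsilon)\xi+\varepsilon w_m$ gives $\chi\in\mathcal N$ with $\chi\ge(1-\varepsilon)\xi$. Operator monotonicity of the logarithm then gives $S(\xi\|\chi)\le-\log(1-\varepsilon)\le2\varepsilon$. Consider the semidefinite program
\begin{equation}
\min\Big\{-\sum_{\chi\in\mathcal N}\tr\big(\rho\,(\log\chi\otimes\Pi_\chi)\big)\ :\ \Pi_\chi\ge0,\ \sum_\chi\Pi_\chi=I\Big\}.
\end{equation}
Its objective equals $\sum_\chi p_\chi(S(\rho_A^\chi)+S(\rho_A^\chi\|\chi))$, so its value is at least the infimum in (\ref{discord}). Labelling each outcome $i$ of an optimal POVM by the element of $\mathcal N$ obtained from $\rho_A^i$ shows that its value is at most that infimum plus $2\varepsilon$. The feasible set is bounded and contains the strictly feasible point $\Pi_\chi=I/|\mathcal N|$, so the program can be solved to error $\varepsilon$ in the stated time. Rescaling $\varepsilon$ completes the proof.
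\end{proof}

\section{Applications}

Noisy operations consist of unitaries, partial traces and the addition of maximally mixed ancillas \cite{HHO03}. The single-copy one-way deficit is $\Delta$ in the closed setting of \cite{HHH+05}, and becomes $\Delta^{w_2}$ when white noise is free. The first is computable and the second is not, so the two settings are inequivalent at this level. One noisy qubit already makes a difference. The CHSH game has $v_1=3/4$ and $v_2=(2+\sqrt2)/4$, so (\ref{dictionary}) with $\gamma=1/50$ gives a separable state with $\Delta(\rho\otimes w_2)<\Delta(\rho)$ and $D_N(\rho\otimes w_2)<D_N(\rho)$.

The amount of useful noise has no computable bound. Suppose that, for some computable $f$, an ancilla of at most $f(n)$ qubits always sufficed to come within $\epsilon/4$ of $D^{w_2}$, $\Delta^{w_2}$ or $\Delta^*$ on separable $2\times n$ states. Exhaustive search would then decide the problem in theorem \ref{main}. By comparison, $\lceil\log_2n\rceil$ pure qubits are as good as any larger number of pure qubits.

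Let $\rho=\sum_ap_a|a\rangle\langle a|\otimes\rho_a$ describe an ensemble. Apply noisy operations to one signal $\rho_a$ and then measure in the computational basis. Discarded systems may as well be measured, so the supremum of the mutual information between $a$ and the outcome is $S(\rho_A)+S(\rho_B)-S(\rho)-D^{w_2}(\rho)$. By theorem \ref{main}, this version of accessible information is uncomputable for ensembles of three states. Three is the smallest such number. For two states, a von Neumann measurement attains the accessible information \cite{Dal26, FFF25, Jo26}, so $D^{w_2}=D_P$ and proposition \ref{easy}(c) applies.

The zero-way deficit \cite{HHH+05} is the least entropy increase caused by von Neumann measurements on both subsystems. It is at least $\Delta$. It equals $\Delta$ when $A$ is classical, since measuring $A$ in its classical basis then costs nothing. An uncorrelated ancilla on $A$ preserves classicality and does not change $\Delta$. Hence, on the $3\times n$ states of theorem \ref{main}, the infimum of the zero-way deficit over uncorrelated local ancillas on both sides equals $\Delta^*$, and it too is uncomputable.

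\section{Conclusion and outlook}

We have determined which supplies of identical uncorrelated ancillas leave single-copy discord and one-way deficit computable. Von Neumann discord becomes uncomputable exactly when the ancilla is maximally mixed, and the deficit exactly when the ancilla is not pure. Both results hold for separable states with an unmeasured qubit and for a small constant error, which we have not tried to optimize. In particular, making the deficit independent of ancillas by taking an infimum produces an uncomputable function.

Several questions remain. Is regularized discord uncomputable when the unmeasured subsystem is a qubit? Our proof does not address this, because it concerns one copy of $\rho$. How does $\Delta^\sigma$ depend on the spectrum of $\sigma$, and is there one $\sigma$ with $\Delta^\sigma=\Delta^*$? What is the smallest $n$ for which white noise lowers the discord of a $2\times n$ state, and does uncomputability persist for a fixed $n$ when the error is part of the input?

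\end{document}
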